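# Trivialized Momentum on the Stiefel Manifold, with a Sharp Borrowing Bound, and an Application to Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum Stiefel optimizer of Kong, Wang and Tao splits momentum into a skew-symmetric part $Y$, which lives in a fixed vector space, and a part $V$, which must follow the orthogonal complement of the iterate. We ask whether $V$ can be kept in a fixed space too, at the same $O(nm^2)$ cost. It can, for every $m\ge2$, if it borrows coordinates from $Y$. We construct explicit global orthonormal frames of $\mathsf{St}(n,m)$ whose Lipschitz constants are independent of $n$ and $m$. They are polynomials of degree at most five for $m\ge3$, and rational for $m=2$.

We then ask how many coordinates must be borrowed by a formula that is equivariant under orthogonal changes of all but the first $k$ rows. When $k$ and $n-k$ are large, the answer is exactly a Borsuk–Ulam invariant of $\mathsf O(m)$. It equals $m$ when $m$ is a power of two, and $1$ when $m$ is odd.

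As an application, the Euclidean recursions of momentum SGD and Adam run unchanged on the Stiefel manifold. No buffer is transported or projected, and the convergence bound has dimension-free geometric constants.

## 1 Introduction

Matrices with orthonormal columns appear throughout machine learning, for instance as convolution kernels (Li et al., 2020), as projections in optimal transport (Lin et al., 2020), and as attention heads (Kong et al., 2023). Training them means solving

$$\min_{X\in\mathsf{St}(n,m)}f(X),\qquad \mathsf{St}(n,m):=\{X\in\mathbb R^{n\times m}:X^\top X=I_m\}.$$

Optimizers with memory are awkward here, because past gradients belong to past tangent spaces.

For $n=m$ the group structure removes the difficulty. Every tangent vector is $XY$ with $Y$ in the fixed space $\mathfrak{so}(m)$, and momentum is said to be *trivialized* (Tao and Ohsawa, 2020). For $n>m$, Kong et al. (2023) write momentum as $XY+V$ with $X^\top V=0$, and design an integrator that carries $V$ along with $X$. This has two costs. Their update $V\mapsto V-hXV^\top V$ inflates $V^\top V$ by $h^2(V^\top V)^2$. Their Adam also needs a projection which, as they point out, is absent in the square case. This suggests a question:

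> Can $V$ be trivialized as well, globally and at the same cost? If so, how much of $Y$ has to be involved?

Our strategy is to treat part of $Y$ as a loan. A column of $V$ together with $m$ free numbers is an unconstrained vector of $\mathbb R^n$. That vector can be split again with respect to any other point of the manifold, which returns $m$ free numbers. This device is classical in topology (Sec. 1.1). We make it efficient, replace it where it fails, and characterize the smallest possible loan.

The results are as follows.

1. For $m\ge3$, three matrix-multiplication stages (four if $m=4$) give an exact isometry between a fixed space and every tangent space. Its Lipschitz constant is at most $4\sqrt2$ (Thm. 1).
2. For $m=2$, two block reflections do the same in $O(n)$ operations, again with an absolute Lipschitz constant (Thm. 2). For $m=1$ no frame exists unless $n\in\{2,4,8\}$ (Bott and Milnor, 1958; Kervaire, 1958).
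3. Among formulas with a natural rotational symmetry, the smallest loan in high dimension is an invariant $\ell(m)$ of the involution $R\mapsto-R$ on $\mathsf O(m)$ (Thm. 3). We prove that $\ell(m)=m$ for powers of two and $\ell(m)=1$ for odd $m$ (Thm. 4). In particular, no such formula trivializes $V$ alone, and for $m=2$ all of $Y$ is not enough.
4. Momentum SGD and Adam, run in these frames, satisfy a Euclidean-type $O(N^{-1/2})$ bound on the mean squared gradient (Thm. 5).

For even $m$ that is not a power of two, we only bound $\ell(m)$. The paper is theoretical and reports no experiments.

### 1.1 More on related work

**Optimization algorithms.** Existing methods store momentum in one of three ways. Apdx. A compares them with ours.

*M1) In the current tangent space.* The buffer is moved at every step, by parallel transport (Bécigneul and Ganea, 2019), by projection (Li et al., 2020), or by a tailored integrator (Kong et al., 2023).

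*M2) In the ambient space.* Moments are accumulated in $\mathbb R^{n\times m}$ and the resulting step is projected (Sakai and Iiduka, 2024; Zangrando et al., 2026). This is cheap, but the map from buffers to tangent vectors is neither injective nor isometric.

*M3) In coordinates.* Huang et al. (2017) represent tangent vectors in orthonormal bases at cost $O(nm^2)$, but these bases are only locally smooth. Lezcano-Casado (2020) works in charts that are re-centered during the run. Closest in purpose is Brantner (2023), who obtains a projection-free Adam by carrying an $n\times n$ orthogonal matrix along the trajectory. His coordinates depend on the path taken. Ours depend on $X$ alone, are globally smooth, and need $O(nm)$ memory.

**Parallelizability.** That $\mathsf{St}(n,m)$ admits a global frame for $m\ge2$ is a theorem of Sutherland (1964). Elementary proofs for $m\ge3$ are due to Handel (1965), Lam (1975) and Smith (1978); see the survey by Sankaran (2018). The idea of reusing a trivial summand comes from this literature, and Parton (2000) made it explicit for products of spheres. Applied column by column, it gives a frame with Lipschitz constant at least $m$ (Rmk. 1). We know of no earlier dimension-free bound, and of no earlier formula for $m=2$ and general odd $n$.

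**Obstructions.** The $V$-components form the pullback of the tangent bundle of the Grassmannian. Koschorke (2004) showed that this bundle sometimes has no nowhere-zero section, for example when $m=3$, $n$ is odd and $n\not\equiv1\pmod{12}$. His obstruction needs no symmetry assumption, but it concerns only a loan of size zero, and it vanishes for even $m$ when $n\ge2m$. Ours assumes symmetry, applies to every $m$, and measures the size of the loan.

## 2 Derivation of the Frames and Their Properties

Throughout, $n>m$. We use the canonical-type metrics $g_X(Q,Q')=\operatorname{Tr}\big(Q^\top(I-aXX^\top)Q'\big)$ with $a<1$. Put

$$\mathcal V_X:=\{V\in\mathbb R^{n\times m}:X^\top V=0\},\qquad \mathfrak m_X:=\mathfrak{so}(m)\times\mathcal V_X .$$

All the $\mathfrak m_X$ are subspaces of $\mathfrak{so}(m)\times\mathbb R^{n\times m}$, which we give the norm $\|(Y,V)\|^2=(1-a)\|Y\|^2+\|V\|^2$.

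**Proposition 1** (Kong et al., 2023). The map $(Y,V)\mapsto XY+V$ is an isometry from $\mathfrak m_X$ onto $(T_X\mathsf{St},g_X)$.

Let $E:=[I_m;0]$. The space $\mathfrak m_E$ has obvious orthonormal coordinates: the numbers $\sqrt{2(1-a)}\,Y_{ij}$ for $i>j$, and the entries in the last $n-m$ rows of $V$.

**Definition 1 (frame).** A *frame* is a continuous family of bijective linear isometries $\Phi_X:\mathfrak m_E\to\mathfrak m_X$, indexed by $X\in\mathsf{St}(n,m)$. It is *$\Lambda$-Lipschitz* if

$$\|\Phi_X\xi-\Phi_{X'}\xi\|\le\Lambda\|X-X'\|_2\,\|\xi\|\qquad\text{for all }X,X',\xi.$$

**Notation.** For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_2$ is the spectral norm. Standard basis vectors are $e_i$. The nearest-point projection onto a compact convex set $B$ is $\operatorname{proj}_B$.

### 2.1 Three or more columns: a sweep with a borrowed block

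**Preparation: the loan.** Let $m\ge3$ and $r:=\lfloor(m-1)/2\rfloor$. Since $mr\le\dim\mathfrak{so}(m)$, we can fix $mr$ of the orthonormal coordinates of $Y$ and arrange them as an $m\times r$ matrix $C$. Cut $V$ into $q:=\lceil m/r\rceil$ column blocks $V_1,\dots,V_q$ of width at most $r$. Then $q=3$, except that $q=4$ when $m=4$.

**The sweep.** Each block is merged with the loan at $E$, and split from it at $X$. For a block narrower than $r$, only the matching number of leading columns of $C$ is used and overwritten.

> **Algorithm 1: the frame $\Phi_X$ for $m\ge3$**
>
> **Input:** $X\in\mathsf{St}(n,m)$ and $(Y,V)\in\mathfrak m_E$.
>
> 1. Read $C$ from $Y$.
> 2. For $j=1,\dots,q$: $\quad W\leftarrow EC+V_j;\quad C\leftarrow X^\top W;\quad V_j\leftarrow W-XC$.
> 3. Write $C$ back into $Y$ and return $(Y,V)$.

**Theorem 1.** Algorithm 1 defines a $\sqrt2\,q$-Lipschitz frame, polynomial in $X$ of degree at most $q+1$. Its inverse is the same sweep in reverse order, with $E$ and $X$ exchanged. The forward and reverse sweeps use $2nm^2$ and $nm^2$ scalar multiplications. *Proof is in Apdx. B.*

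**Remark 1.** With $r=1$ the sweep is the classical argument, which borrows only $m$ numbers. At $X=ER$ with $R\in\mathsf O(m)$, it sends $C$ to $(R^\top)^mC$. Letting $R\to I$ shows that its Lipschitz constant is at least $m$.

### 2.2 Two columns: two block reflections

For $X=[x,y]$, the component $Y$ has one coordinate while the sweep needs two. Sec. 2.3 shows that this is a real obstruction. We bypass it by breaking rotational symmetry with a fixed skew matrix $J$.

**Step I: the tangent space as an orthogonal complement.** For $V=[v_1,v_2]$ define

$$\iota_X(Y,V):=\big(v_1+\sqrt{2(1-a)}\,Y_{21}\,y,\ \ v_2\big)\in\mathbb R^n\times\mathbb R^n .$$

This is an isometry from $\mathfrak m_X$ onto the orthogonal complement of the range of the $2n\times3$ matrix $A_0$ given by

$$A_0s:=(s_1x,\ \ s_2x+s_3y),\qquad s\in\mathbb R^3.$$

**Step II: from $A_0$ to a constant matrix in two moves.** If $n$ is *even*, let $Je_{2i-1}=e_{2i}$ and $Je_{2i}=-e_{2i-1}$, and put

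$$A_1s:=(-s_1x+s_3Jx,\ \ -s_2x),\qquad A_2s:=(s_2e_1,\ \ s_1e_3+s_3e_4).$$

If $n$ is *odd*, let $Je_1=0$, $Je_{2i}=e_{2i+1}$ and $Je_{2i+1}=-e_{2i}$. With $w:=(I-xx^\top)Jy$, put

$$A_1s:=-\Big(s_1\frac{1-\|w\|^2}{1+\|w\|^2}\,x,\ \ \frac{2s_1w}{1+\|w\|^2}+s_2x+s_3y\Big),\qquad A_2s:=(s_1e_1+s_2e_2+s_3e_3,\ \ 0).$$

**Step III: composition.** For matrices $A,A'$ with orthonormal columns and $D:=A-A'$ injective, define the block reflection (cf. Sun and Bischof, 1995)

$$H(A,A'):=I-D(D^\top A)^{-1}D^\top .$$

Let $H_X:=H(A_1,A_2)H(A_0,A_1)$.

**Theorem 2.** For every $n\ge3$, $\Phi_X:=\iota_X^{-1}H_X^\top H_E\,\iota_E$ is a frame of $\mathsf{St}(n,2)$. It is rational in $X$, has no pole on $\mathsf{St}(n,2)$, and is $\Lambda$-Lipschitz for an absolute constant $\Lambda$. Both $\Phi_X$ and $\Phi_X^{-1}$ can be applied in $O(n)$ operations. *Proof is in Apdx. C.*

### 2.3 How many coordinates must be borrowed?

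For $m\le k\le n$, let $\mathsf G_k$ be the group of orthogonal $n\times n$ matrices that fix $e_1,\dots,e_k$. It acts on $\mathbb R^c\times\mathbb R^{n\times m}$ by $O(t,V):=(t,OV)$.

**Definition 2.** A *trivialization with loan $c$* is a continuous family of linear isomorphisms

$$\Psi_X:\mathbb R^c\times\mathcal V_E\to\mathbb R^c\times\mathcal V_X,\qquad X\in\mathsf{St}(n,m).$$

It is *$k$-anchored* if $\Psi_{OX}\,O=O\,\Psi_X$ for all $O\in\mathsf G_k$.

This class contains the usual matrix formulas. Suppose each output column is a linear combination of $e_1,\dots,e_k$ and the columns of $X$ and $V$. Suppose also that the coefficients, and the $c$ output scalars, depend only on $t$ and on inner products of these vectors. Then the formula is $k$-anchored. The sweep is $k$-anchored for every $k\ge m$.

The smallest loan is governed by the following invariant, which does not involve $n$.

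**Definition 3.** Let $\ell(m)$ be the least $c\ge0$ for which there exist a nonempty compact convex set $B$ in some Euclidean space, and continuous maps $\phi:\mathsf O(m)\times B\to B$ and $\psi:\mathsf O(m)\times B\to\mathbb R^c$, such that

$$\phi(-R,z)=\phi(R,z),\qquad \psi(-R,z)=-\psi(R,z),\qquad \phi(R,z)=z\ \Longrightarrow\ \psi(R,z)\neq0. \tag{1}$$

When $B$ is a point, (1) asks for a nowhere-zero odd map $\mathsf O(m)\to\mathbb R^c$. Thus $\ell(m)$ is a stabilized form of the *level* of a space with involution (Dai and Lam, 1984).

**Theorem 3 (the smallest loan).**

1. If $m<k\le n-m$, every $k$-anchored trivialization has loan $c\ge\ell(m)$.
2. There is $k_0$, depending only on $m$, such that for every $n\ge k_0$ an isometric $k_0$-anchored trivialization with loan $\ell(m)$ exists. For odd $m$ one can take $k_0=m^3$.

*Proof is in Apdx. D.*

**Theorem 4.** Let $2^\nu$ be the largest power of two dividing $m$. Then $2^\nu\le\ell(m)\le m$. Moreover, $\ell(m)=1$ if $m$ is odd. *Proof is in Apdx. E.*

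So for a power of two, the loan $m$ of the one-column sweep is optimal among $k$-anchored trivializations whenever $m<k\le n-m$. In high dimension, an attention head with 32 columns must borrow 32 numbers, while a head with 33 columns needs one. Part 2 of Thm. 3 is an existence statement, and we make no claim about its cost. The anchoring hypothesis in part 1 cannot be dropped, since Thm. 2 achieves loan $1<\ell(2)$.

**Corollary 1.** Let $n\ge2m+1$. There is a continuous, $\mathsf O(n)$-equivariant, invertible linear transport $T_X\mathsf{St}\to T_{X'}\mathsf{St}$, defined for all pairs $(X,X')$, if and only if $m\ge3$. In that case it can be chosen isometric and polynomial. *Proof is in Apdx. E.*

## 3 Application: Momentum SGD and Adam without Transport

Fix $m\ge2$ and a frame from Thm. 1 or Thm. 2. For $\xi\in\mathfrak m_E$ write $F_X\xi:=XY+V$, where $(Y,V)=\Phi_X\xi$. With $G:=\partial f/\partial X$, the Riemannian gradient has coordinates

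$$h(X):=F_X^{-1}\operatorname{grad}f(X)=\Phi_X^{-1}\Big(\frac{X^\top G-G^\top X}{2(1-a)},\ \ G-XX^\top G\Big). \tag{2}$$

### 3.1 Dynamics in continuous time

The trivialized momentum dynamics on $\mathsf{St}(n,m)\times\mathfrak m_E$ is

$$\dot X=F_X\xi,\qquad\dot\xi=-\gamma\xi-h(X).$$

It satisfies $\frac{d}{dt}\big(f(X)+\frac12\|\xi\|^2\big)=-\gamma\|\xi\|^2$. As in the group case, no constraint couples momentum to position, and no term is quadratic in momentum. We do not claim that this is an Euler–Lagrange equation.

### 3.2 Discretization and adaptive learning rates

Positions are updated with the polar retraction:

$$X\oplus\delta:=(X+Q)(I+Q^\top Q)^{-1/2},\qquad Q=F_X\delta .$$

**Lemma 1.** Suppose that on $\{\|X\|_2\le1\}$ the Euclidean gradient of $f$ is $L_1$-Lipschitz and has norm at most $L_0$. Let

$$L:=\max\{1,(1-a)^{-1}\}\,\big(L_1+(1+\sqrt2\Lambda)L_0\big).$$

Then for all $X\in\mathsf{St}(n,m)$ and $\delta\in\mathfrak m_E$,

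$$f(X\oplus\delta)\le f(X)+\langle h(X),\delta\rangle+\tfrac L2\|\delta\|^2,\qquad\|h(X\oplus\delta)-h(X)\|\le L\|\delta\|.$$

*Proof is in Apdx. F.*

For the canonical metric and $m\ge3$, this gives $L\le2L_1+18L_0$.

> **Algorithm 2: trivialized momentum SGD and Adam**
>
> **Hyperparameters:** $\eta>0$, $\beta\in[0,1)$, number of iterations $N$.
>
> **Initialization:** $X_0\in\mathsf{St}(n,m)$, $\mu_{-1}=0\in\mathfrak m_E$.
>
> For $i=0,\dots,N-1$:
>
> 1. Compute $\hat h_i$ from (2), using a stochastic gradient at $X_i$.
> 2. Set $\mu_i=\beta\mu_{i-1}+(1-\beta)\hat h_i$ and $\xi_i=\mu_i/(1-\beta^{i+1})$.
> 3. Form a symmetric positive definite operator $P_i$ on $\mathfrak m_E$ from $\hat h_0,\dots,\hat h_i$.
> 4. Set $X_{i+1}=X_i\oplus(-\eta P_i\xi_i)$.

The choice $P_i=I$ gives momentum SGD. Adam (Kingma and Ba, 2015) corresponds to $P_i=\operatorname{diag}(\sqrt{\hat v_i}+\epsilon)^{-1}$, where $\hat v_i$ is the bias-corrected moving average of the squared coordinates of $\hat h_i$.

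For $m\ge3$, the geometric work per iteration amounts to eight matrix products of cost $nm^2$ and one $m\times m$ inverse square root. Three products compute (2), three compute $F_X\delta$, and two serve the retraction. Kong et al. (2023) count ten such products for their SGD.

**Theorem 5.** Under the assumptions of Lemma 1, suppose that, conditionally on the past, $\hat h_i$ has mean $h(X_i)$ and variance at most $\sigma^2$. Suppose also that $p_-I\preceq P_i\preceq p_+I$ with $p_->0$, and that $\eta\le(1-\beta)/(2p_+L)$. With $\Delta:=f(X_0)-\min_{\mathsf{St}}f$,

$$\frac1N\sum_{i<N}\mathbb E\|\operatorname{grad}f(X_i)\|_g^2\le\frac{2\Delta}{\eta p_-N}+\frac{p_+}{p_-}\,\sigma^2\Big(2(1-\beta)+\frac4{(1-\beta)N}\Big).$$

For $1-\beta=N^{-1/2}$ and the largest allowed $\eta$, the right side equals $\dfrac{p_+}{p_-}\cdot\dfrac{4L\Delta+6\sigma^2}{\sqrt N}$. *Proof is in Apdx. G.*

For Adam with $\|\hat h_i\|\le\Gamma$, one can take $p_-=1/(\Gamma+\epsilon)$ and $p_+=1/\epsilon$. The rate and the moving-average argument are the familiar Euclidean ones (Guo et al., 2021). The theorem shows that an exact trivialization preserves them with no factor of $n$ or $m$ in the geometric constants.

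## A. A summary of ways to store momentum

| Method | Memory | Where the buffer lives | Relation to the tangent space |
|---|---|---|---|
| Kong et al. (2023) | $O(nm)$ | moving space $\mathfrak m_X$ | moved at every step; Adam also projects |
| Sakai and Iiduka (2024) | $O(nm)$ | $\mathbb R^{n\times m}$ | projection, not injective |
| Huang et al. (2017) | $O(nm)$ | fixed coordinates | isometry, only locally smooth |
| Brantner (2023) | $O(n^2)$ | fixed coordinates | isometry, depends on the path |
| This paper | $O(nm)$ | fixed coordinates | isometry, globally $O(1)$-Lipschitz in $X$ |

## B. Proof of Theorem 1

For any $U\in\mathsf{St}(n,m)$, the map $(C,K)\mapsto UC+K$ is a bijective isometry from the pairs with $U^\top K=0$ onto all matrices of the size of $K$. Its inverse is $W\mapsto(U^\top W,\,W-UU^\top W)$.

Stage $j$ applies this map with $U=E$, and then its inverse with $U=X$. So it is a bijective isometry that replaces the constraint $E^\top V_j=0$ by $X^\top V_j=0$, and it leaves the other blocks alone. After $q$ stages we have a bijective isometry $\mathfrak m_E\to\mathfrak m_X$, with the stated inverse.

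By induction, after stage $j$ the matrix $C$ has degree at most $j$ in $X$, and $V_j$ has degree at most $j+1$. Products with $E$ or $E^\top$ need no multiplications, and the block widths sum to $m$. This gives the operation counts.

For the Lipschitz bound, let $\Pi=XX^\top$ and $\Pi'=X'X'^\top$. In the identity

$$\Pi-\Pi'=\Pi(I-\Pi')-(I-\Pi)\Pi',$$

the two terms have orthogonal column spaces and orthogonal row spaces. Also

$$\|\Pi(I-\Pi')\|_2=\|(X-X')^\top(I-\Pi')\|_2\le\|X-X'\|_2,$$

and likewise for the second term. Hence $\|\Pi-\Pi'\|_2\le\|X-X'\|_2$.

Let $\mathcal S_j$ be the space of all $(Y,V)$ with $E^\top V_i=0$ for $i\ge j$. It does not depend on $X$, and stage $j$ is a norm-preserving map $T_j^X:\mathcal S_j\to\mathcal S_{j+1}$. For $\xi\in\mathcal S_j$, the matrix $W=EC+V_j$ satisfies $\|W\|\le\|\xi\|$. Therefore

$$\|(T_j^X-T_j^{X'})\xi\|^2=\|(X-X')^\top W\|^2+\|(\Pi-\Pi')W\|^2\le2\|X-X'\|_2^2\,\|\xi\|^2 .$$

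Telescoping $\Phi_X=T_q^X\cdots T_1^X$ gives $\Lambda=\sqrt2\,q$. ∎

## C. Proof of Theorem 2

**Block reflections.** Let $A,A'$ have orthonormal columns, and put $D=A-A'$. Suppose that

$$\|Ds\|\ge\tfrac12\|s\|\quad\text{for all }s. \tag{3}$$

The matrix $K:=D^\top A=I-A'^\top A$ satisfies $K+K^\top=D^\top D$. Thus $s^\top Ks\ge\|s\|^2/8$, and so $\|K^{-1}\|_2\le8$. For $H=I-DK^{-1}D^\top$ we get $HA=A-D=A'$, and

$$H^\top H=I-D\big(K^{-1}+K^{-\top}-K^{-\top}(K+K^\top)K^{-1}\big)D^\top=I .$$

We now check that $A_0,A_1,A_2$ have orthonormal columns, and that both consecutive pairs satisfy (3). Orthonormality is clear for $A_0$ and $A_2$. Below, $x_i$ and $y_i$ denote entries of $x$ and $y$.

**Even $n$.** The vectors $x$ and $Jx$ are orthonormal, so $A_1$ has orthonormal columns. Since $\langle A_0s,A_1s\rangle=-s_1^2-s_2^2\le0$, we have $\|(A_0-A_1)s\|^2\ge2\|s\|^2$.

Using $(Jx)_1=-x_2$,

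$$\langle A_1s,A_2s\rangle=-s_2\big(s_1(x_1+x_3)+s_3(x_2+x_4)\big)\le\sqrt2\,|s_2|\sqrt{s_1^2+s_3^2}\le\frac{\|s\|^2}{\sqrt2}.$$

Hence $\|(A_1-A_2)s\|^2\ge(2-\sqrt2)\|s\|^2$, which implies (3).

**Odd $n$.** Since $J$ is skew and $x\perp y$, the vector $w$ is orthogonal to both $x$ and $y$. Since $J^\top J=I-e_1e_1^\top$,

$$\|w\|^2=1-y_1^2-(y^\top Jx)^2 .$$

The vectors $e_1-x_1x$ and $Jx$ are orthogonal, and both have squared length $1-x_1^2$. Their inner products with $y$ are $y_1$ and $y^\top Jx$. Bessel's inequality gives $y_1^2+(y^\top Jx)^2\le1-x_1^2$, so

$$|x_1|\le\|w\|\le1 .$$

Let $\rho:=(1-\|w\|^2)/(1+\|w\|^2)\in[0,1]$. The columns of $A_1$ are orthonormal, because $w\perp x,y$ and $\rho^2+4\|w\|^2/(1+\|w\|^2)^2=1$. We also have $\langle A_0s,A_1s\rangle=-\rho s_1^2-s_2^2-s_3^2\le0$, which gives (3) for the first pair.

For the second pair, note that

$$|\rho x_1|\le\frac{\|w\|}{1+\|w\|^2}\le\frac12 .$$

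The first entry of $(A_2-A_1)s$ is $s_1(1+\rho x_1)$, and its last $n$ entries have squared norm at least $s_2^2+s_3^2$. Hence $\|(A_2-A_1)s\|^2\ge s_1^2/4+s_2^2+s_3^2$, which gives (3).

**Conclusion.** The matrix $H_X$ is orthogonal and sends $A_0$ to the constant matrix $A_2$. So $H_X\iota_X$ is an isometry from $\mathfrak m_X$ onto the fixed space $(\operatorname{ran}A_2)^\perp$, and $\Phi_X$ is a frame.

The inverse of $\iota_X$ recovers $\sqrt{2(1-a)}\,Y_{21}=y^\top u_1$, $v_1=u_1-yy^\top u_1$ and $v_2=u_2$ from a pair $(u_1,u_2)$. Thus $\Phi_X$ is built from $x$, $y$ and constant matrices of spectral norm at most one, by a fixed number of sums, products and inversions. The only inverted quantities are $1+\|w\|^2\ge1$ and the $3\times3$ matrices $K$, for which $\|K^{-1}\|_2\le8$. Every intermediate quantity is therefore rational, bounded and Lipschitz in $X$, with constants independent of $n$.

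Finally, $J$ has at most one nonzero entry per row, and each reflection is a rank-three update. So the cost is $O(n)$. ∎

## D. Proof of Theorem 3

### D.1 Part 1: a trivialization yields the data in (1)

Let $\Psi$ be $k$-anchored with loan $c$. Take $B:=\{Z\in\mathbb R^{k\times m}:\|Z\|_2\le1\}$. Since $n\ge k+m$, we can define

$$X(Z):=\big[\,Z;\ (I-Z^\top Z)^{1/2};\ 0\,\big]\in\mathsf{St}(n,m).$$

For $R\in\mathsf O(m)$, let $K_R$ be the $n\times m$ matrix whose row $m+1$ is the first row of $R$ and whose other rows vanish. Then $K_R$ is a nonzero element of $\mathcal V_E$ and is odd in $R$. It is fixed by $\mathsf G_k$, because $k>m$. Define

$$\big(\psi(R,Z),\,V(R,Z)\big):=\Psi_{X(Z)}(0,K_R).$$

Let $\bar V$ denote the first $k$ rows of $V$, and put

$$\phi(R,Z):=\operatorname{proj}_B\big(Z+\bar V(R,Z)\,R\big).$$

These maps are continuous. Both $\psi$ and $V$ are odd in $R$, so $\phi$ is even in $R$. It remains to show that $\psi\ne0$ at fixed points. Suppose $\phi(R,Z)=Z$, and write $X=X(Z)$.

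*First, $\bar V=0$.* The characterization of the projection gives $\langle\bar VR,Z'-Z\rangle\le0$ for all $Z'\in B$. The matrix $VR$ lies in $\mathcal V_X\subset T_X\mathsf{St}$, so it is the velocity at $t=0$ of a smooth curve in $\mathsf{St}(n,m)$ through $X$. The first $k$ rows of this curve form a curve $Z(t)\in B$ with velocity $\bar VR$. Take $Z'=Z(t)$, divide by $t>0$, and let $t\to0$. This gives $\|\bar VR\|^2\le0$.

*Second, $V=0$.* Let $\mathcal U:=\operatorname{span}(e_1,\dots,e_k)+\operatorname{ran}X$. Let $O$ be the identity on $\mathcal U$ and minus the identity on $\mathcal U^\perp$. Then $O\in\mathsf G_k$, $OX=X$ and $OK_R=K_R$, so anchoring gives $OV=V$. Hence the columns of $V$ lie in $\mathcal U$. They are also orthogonal to $\mathcal U$, because $\bar V=0$ and $X^\top V=0$. So $V=0$.

Since $\Psi_X$ is injective and $K_R\neq0$, it follows that $\psi(R,Z)\ne0$. Thus (1) holds, and $c\ge\ell(m)$. ∎

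### D.2 Part 2: the data in (1) yield a trivialization

Let $B\subset\mathbb R^d$, $\phi$ and $\psi$ satisfy (1) with $c=\ell(m)$. After a translation, we may assume $0\in B$. Set $k_0:=(d+1)m^3$, and regard $k_0\times m$ matrices as $n\times m$ matrices by appending zero rows.

The orthogonal complement of $\mathbb R^c\times\mathcal V_X$ is $\{(0,XS):S\in\mathbb R^{m\times m}\}$. We deform this complement, equivariantly, to a subspace that does not depend on $X$.

**Step 1: encoding $(\pm R,z)$ in a matrix.** For $z\in B$ let $u(z):=(1,z)/\sqrt{1+\|z\|^2}$. For $S\in\mathbb R^{m\times m}$ define

$$M_z(S):=m^{-1/2}\,u(z)\otimes\operatorname{vec}(S)\otimes I_m\in\mathbb R^{k_0\times m}.$$

This is linear in $S$, and

$$M_z(S)^\top M_z(S)=\frac{\|S\|^2}m\,I_m. \tag{4}$$

For $R\in\mathsf O(m)$ put

$$Z(R,z):=M_z(R)R^\top=m^{-1/2}\,u(z)\otimes\operatorname{vec}(R)\otimes R^\top .$$

A nonzero Kronecker product determines its factors up to scalars, and $u(z)$ is a unit vector with positive first entry. So $Z(R,z)=Z(R',z')$ holds exactly when $z'=z$ and $R'=\pm R$.

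By the parity conditions in (1), the rules

$$\zeta\big(Z(R,z)\big):=\phi(R,z),\qquad\lambda_{Z(R,z)}(S):=\langle R,S\rangle\,\psi(R,z)$$

are therefore well defined on the image of $\mathsf O(m)\times B$. They are continuous there, since a continuous surjection between compact Hausdorff spaces is a quotient map.

Extend them to $\mathbb R^{k_0\times m}$ by Tietze's theorem, and compose the extension of $\zeta$ with $\operatorname{proj}_B$. For every $Z\in\mathbb R^{k_0\times m}$ we now have a point $\zeta(Z)\in B$ and a linear map $\lambda_Z:\mathbb R^{m\times m}\to\mathbb R^c$, both continuous in $Z$.

**Step 2: an injective homotopy.** Let $Z$ be the first $k_0$ rows of $X$. Define linear maps $\mathcal L_{X,t}:\mathbb R^{m\times m}\to\mathbb R^c\times\mathbb R^{n\times m}$ by

$$\mathcal L_{X,t}(S):=\begin{cases}\big(t\lambda_Z(S),\ \ tM_{\zeta(Z)}(S)-(1-t)XS\big),&0\le t\le1,\\[2pt]\big((2-t)\lambda_Z(S),\ \ M_{(2-t)\zeta(Z)}(S)\big),&1\le t\le2.\end{cases}$$

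They are continuous in $(X,t)$, and $\mathcal L_{OX,t}=O\mathcal L_{X,t}$ for $O\in\mathsf G_{k_0}$. They are injective at $t=0$ and, by (4), for $t\ge1$.

Suppose that $0<t<1$ and $\mathcal L_{X,t}(S)=0$, with $S$ normalized so that $\|S\|^2=m$. Put $z=\zeta(Z)$. Then $tM_z(S)=(1-t)XS$, and (4) gives

$$t^2I=(1-t)^2S^\top S .$$

Taking traces shows that $t=1/2$, and then $S\in\mathsf O(m)$. Hence $X=M_z(S)S^\top$, so $Z=Z(S,z)$. It follows that

$$z=\zeta(Z)=\phi(S,z).$$

By (1), $\lambda_Z(S)=m\,\psi(S,z)\ne0$. This contradicts $\mathcal L_{X,t}(S)=0$. So every $\mathcal L_{X,t}$ is injective.

**Step 3: following the complements.** Let $\Pi_{X,t}$ be the orthogonal projector onto $(\operatorname{ran}\mathcal L_{X,t})^\perp$. It has constant rank and is uniformly continuous on $\mathsf{St}(n,m)\times[0,2]$. Its range is $\mathbb R^c\times\mathcal V_X$ at $t=0$, and a fixed space $\mathcal W$ at $t=2$.

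Choose $0=t_0<\dots<t_p=2$ so that consecutive projectors differ by less than $1$ in operator norm, for all $X$. Each of them then maps the range of its neighbor isomorphically onto its own range. Hence

$$\Theta_X:=\Pi_{X,t_0}\cdots\Pi_{X,t_p}\big|_{\mathcal W}:\ \mathcal W\to\mathbb R^c\times\mathcal V_X$$

is a continuous family of isomorphisms, and $\Theta_{OX}O=O\Theta_X$.

The polar factors $\tilde\Theta_X:=\Theta_X(\Theta_X^*\Theta_X)^{-1/2}$ are isometries with the same continuity and equivariance. Since $\mathsf G_{k_0}$ fixes $E$, the family $\Psi_X:=\tilde\Theta_X\tilde\Theta_E^{-1}$ is the required trivialization.

For odd $m$, Apdx. E attains $\ell(m)$ with $d=0$, so $k_0=m^3$. ∎

## E. Proofs of Theorem 4 and Corollary 1

**Upper bounds.** Let $B$ be a point. Taking $\psi(R)=Re_1$ gives $\ell(m)\le m$. For odd $m$, taking $\psi(R)=\det R$ gives $\ell(m)\le1$.

**Lower bound.** By Brouwer's theorem, $\phi(R,\cdot)$ always has a fixed point, so $\ell(m)\ge1$. This settles odd $m$.

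For even $m$, let $\mathsf{PSO}(m):=\mathsf{SO}(m)/\{\pm I\}$. Let $\mathcal H$ be the line bundle associated with the double cover $\mathsf{SO}(m)\to\mathsf{PSO}(m)$, and put $\alpha:=w_1(\mathcal H)$. All cohomology below has coefficients in $\mathbb F_2$. We use one published result.

> **Fact** (Baum and Browder, 1965; see also Gitler and Handel, 1968). If $m$ is even and $2^\nu$ is the largest power of two dividing $m$, then $\alpha^j\neq0$ in $H^j(\mathsf{PSO}(m))$ exactly when $j<2^\nu$.

It therefore suffices to show that (1) forces $\alpha^c=0$. The argument is the one behind the fixed point transfer of Dold (1976).

We may assume $B\subset\mathbb R^d$ with $d\ge1$. Extend $\phi$ and $\psi$ to all $z\in\mathbb R^d$ by precomposing with $\operatorname{proj}_B$. This creates no new fixed points. In $\mathcal T:=\mathsf{PSO}(m)\times\mathbb R^d$, the open sets

$$U_1:=\{\psi\ne0\},\qquad U_2:=\{\phi(R,z)\ne z\}$$

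are well defined, and they cover $\mathcal T$ by (1).

On $U_1$, the odd map $\psi$ is a nowhere-zero section of $\mathcal H^{\oplus c}$. So the top Stiefel–Whitney class $\alpha^c$ of this bundle vanishes on $U_1$, and it lifts to a class $\omega\in H^c(\mathcal T,U_1)$.

Let $\theta\in H^d(\mathcal T,U_2)$ be the pullback of the generator of $H^d(\mathbb R^d,\mathbb R^d\setminus0)$ under $([R],z)\mapsto z-\phi(R,z)$. Then

$$\omega\smile\theta\in H^{c+d}(\mathcal T,U_1\cup U_2)=0,$$

and so $\alpha^c\smile\theta=0$ in $H^{c+d}(\mathcal T,U_2)$.

Let $\Omega:=\{z:\|z\|>\max_{b\in B}\|b\|\}$, and restrict this identity to the pair $(\mathcal T,\mathsf{PSO}(m)\times\Omega)$. For $z\in\Omega$ and $0\le t\le1$, the vector $z-t\phi(R,z)$ is nonzero. Hence $\theta$ restricts to $1\times\theta_0$, where $\theta_0$ generates $H^d(\mathbb R^d,\Omega)$.

Thus $\alpha^c\times\theta_0=0$, and the Künneth theorem gives $\alpha^c=0$. By the Fact, $c\ge2^\nu$. ∎

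**Proof of Corollary 1.** Let $m\ge3$. Run Algorithm 1 with $(E,X)$ replaced by $(X,X')$. By Apdx. B, this is a polynomial isometry $\mathfrak m_X\to\mathfrak m_{X'}$. Each stage commutes with left multiplication by $\mathsf O(n)$.

Conversely, suppose such a transport exists. Written in $(Y,V)$ coordinates, the transport from $E$ to $X$ is an $(m+1)$-anchored trivialization with loan $m(m-1)/2$. Since $m+1\le n-m$, Thm. 3 gives $m(m-1)/2\ge\ell(m)$. This fails for $m=1$ and $m=2$, because $\ell(1)=1$ and $\ell(2)=2$. ∎

## F. Proof of Lemma 1

Let $\kappa^2:=\max\{1,(1-a)^{-1}\}$. Write $(Y,V)=\Phi_X\xi$ and $(Y',V')=\Phi_{X'}\xi$. In the Frobenius norm, $\|F_X\xi\|\le\kappa\|\xi\|$, and

$$\|F_X\xi-F_{X'}\xi\|\le\|(X-X')Y\|+\|Y-Y'\|+\|V-V'\|\le\kappa(1+\sqrt2\Lambda)\|X-X'\|\,\|\xi\|.$$

Since $\langle h(X),\xi\rangle=\operatorname{Tr}(G^\top F_X\xi)$, it follows that

$$\|h(X)-h(X')\|\le\kappa\big(L_1+(1+\sqrt2\Lambda)L_0\big)\|X-X'\|. \tag{5}$$

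Next we recall two standard bounds for $X^+=X\oplus\delta$, with $Q=F_X\delta$. We have $(X+Q)^\top(X+Q)=I+Q^\top Q$, so all singular values of $X+Q$ are at least one. Hence $X^+$ is the projection of $X+Q$ onto the spectral-norm unit ball, and

$$\|X^+-X\|\le\|Q\|\le\kappa\|\delta\|.$$

Together with (5), this proves the second inequality of the lemma. Also

$$\|X^+-X-Q\|=\|(I+Q^\top Q)^{1/2}-I\|\le\tfrac12\|Q\|^2 .$$

The Euclidean descent lemma, applied on the convex unit ball, now gives

$$f(X^+)\le f(X)+\operatorname{Tr}(G^\top Q)+\tfrac12(L_0+L_1)\|Q\|^2\le f(X)+\langle h(X),\delta\rangle+\tfrac L2\|\delta\|^2 .$$

This is the first inequality. ∎

## G. Proof of Theorem 5

Write $h_i=h(X_i)$, $\delta_i=-\eta P_i\xi_i$ and $\varepsilon_i=\xi_i-h_i$. Since $F_X$ is an isometry, $\|h_i\|=\|\operatorname{grad}f(X_i)\|_g$.

**Step 1: tracking error.** We have $\xi_i=(1-b_i)\xi_{i-1}+b_i\hat h_i$ with $b_i:=(1-\beta)/(1-\beta^{i+1})$. Here $b_0=1$, and

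$$1-\beta\le b_i=(1-\beta)+\frac{\beta^{i+1}}{1+\beta+\dots+\beta^i}\le(1-\beta)+\frac1{i+1}.$$

In particular, $\sum_{i<N}b_i^2\le2N(1-\beta)^2+4$.

For $i\ge1$,

$$\varepsilon_i=(1-b_i)(\varepsilon_{i-1}+h_{i-1}-h_i)+b_i(\hat h_i-h_i).$$

The first term is determined by the past, and the second has conditional mean zero. We have $1-b_i\le\beta$, and $\beta^2\|u+v\|^2\le\beta\|u\|^2+\|v\|^2/(1-\beta)$ for all $u,v$. With Lemma 1, this gives

$$\mathbb E\|\varepsilon_i\|^2\le\beta\,\mathbb E\|\varepsilon_{i-1}\|^2+\frac{L^2}{1-\beta}\,\mathbb E\|\delta_{i-1}\|^2+b_i^2\sigma^2 .$$

Summing, and using $\mathbb E\|\varepsilon_0\|^2\le\sigma^2$,

$$\sum_{i<N}\mathbb E\|\varepsilon_i\|^2\le\frac{L^2}{(1-\beta)^2}\sum_{i<N}\mathbb E\|\delta_i\|^2+\sigma^2\Big(2N(1-\beta)+\frac4{1-\beta}\Big). \tag{6}$$

**Step 2: descent.** We have

$$-2\langle h_i,P_i\xi_i\rangle=\langle\varepsilon_i,P_i\varepsilon_i\rangle-\langle h_i,P_ih_i\rangle-\langle\xi_i,P_i\xi_i\rangle,\qquad\|\delta_i\|^2\le\eta^2p_+\langle\xi_i,P_i\xi_i\rangle .$$

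So Lemma 1 gives

$$2\big(f(X_{i+1})-f(X_i)\big)\le\eta p_+\|\varepsilon_i\|^2-\eta p_-\|h_i\|^2-\Big(\frac1{\eta p_+}-L\Big)\|\delta_i\|^2 .$$

Sum over $i$, take expectations, and insert (6). By the condition on $\eta$, the total coefficient of $\sum_i\mathbb E\|\delta_i\|^2$ is

$$\frac{\eta p_+L^2}{(1-\beta)^2}+L-\frac1{\eta p_+}\le\frac L{2(1-\beta)}+L-\frac{2L}{1-\beta}\le0 .$$

Therefore

$$\eta p_-\sum_{i<N}\mathbb E\|h_i\|^2\le2\Delta+\eta p_+\sigma^2\Big(2N(1-\beta)+\frac4{1-\beta}\Big).$$

Dividing by $\eta p_-N$ proves the theorem. ∎
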